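# Standard and Adversarial Training Under Structured Data: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2025) state two main theorems about two-layer convolutional networks trained on patches that carry robust and non-robust features. The first says that standard training generalizes but is fooled when the non-robust features are swapped. We give a short, self-contained proof of the whole theorem, with noise and finite samples, under a weaker density assumption. The second says that one-step adversarial training produces an $\ell_\infty$-robust network. We show that this theorem is **false as stated**: the weights stay near their initialization forever, and the robust error is $1-o(1)$. Its remaining assertion, that the network classifies correctly from robust features alone, is true, and we prove it. Both algorithms are analyzed through one formula, which expresses a preactivation in terms of nondecreasing quantities.

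## 1 Introduction

A network that classifies clean images well can often be misled by small perturbations (Szegedy et al., 2014). The usual defense is to train on perturbed inputs (Goodfellow et al., 2015; Madry et al., 2018). Li and Li (2025), cited below as [LL], study both phenomena in a model with a few strong patches and many weak ones.

Their analysis of standard training uses five families of coefficients, two logit approximations and an imported tensor power lemma. It is carried out for the noiseless population risk and then outlined for the noisy empirical risk. Adversarial training is treated largely by analogy. This leaves two questions:

> **Q1:** *Can standard training be analyzed directly, in one pass that includes the noise?*
>
> **Q2:** *Does such an analysis confirm the robustness guarantee for adversarial training?*

The answers are yes and no. The two theorems make seven assertions in total. We prove five and disprove two.

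- We prove all four assertions of [LL, Theorem 4.3] on standard training (Theorem 4.1). Apart from routine concentration, the proof consists of one formula, one induction and one comparison of growth rates. It needs *no convergence analysis of the loss*.
- We disprove the two robustness assertions of [LL, Theorem 4.4] and prove its feature learning assertion (Theorem 4.2). The one-step attack *switches a neuron off* before the neuron can grow.
- We show that the final weights predicted in [LL] would not be robust even if training reached them (Proposition 3.1).

### 1.1 Related Works

**Feature Learning Theory.** The closest work is [LL], whose model combines the patch data of Allen-Zhu and Li (2023) with the feature dichotomy of Ilyas et al. (2019). We know of no other proof of its theorems and no earlier refutation.

Several of our tools are borrowed. Cao et al. (2022) expand filters with monotone coefficients and bound these by induction, and Kou et al. (2023) expand in the data points themselves. The race between two power iterations comes from Allen-Zhu and Li (2023). We resolve it by taking reciprocals, as one does to solve $\dot x=x^2$. Our simplification is to sum the coefficients of all patches that share a feature and to charge cross terms to these sums. The noise then needs no induction of its own, even with far more samples than dimensions.

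**Adversarial Examples from Initialization.** Random networks are vulnerable to small perturbations (Bubeck et al., 2021), as are lazily trained ones (Wang et al., 2022). Melamed et al. (2023) attack a trained network along the surviving part of its initial weights, and our attack uses their idea. They also note that a margin of $\log^2 d$ effectively halts polynomial-time training, which we use in Lemma 5.3.

**Failures of Adversarial Training.** Liu et al. (2020) discuss how large attack budgets and dead neurons can trap training at a constant classifier. We prove a related stall in the model of [LL], where it occurs although the training perturbations have length $o(1)$.

## 2 Problem Setup

### 2.1 Notations

Asymptotics are for $d\to\infty$, and $\tilde O$ hides powers of $\log d$. Hidden factors never depend on the iteration, neuron or example. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\log^2 d)}$. We write $\|\cdot\|$ for the Euclidean norm and $z_+=\max\{z,0\}$. Superscripts $0,t,T$ denote iterations.

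### 2.2 Data Distribution

**Definition 2.1 (Patch Data).** Each class $y\in[k]$ has a robust feature $u_y$ and a non-robust feature $v_y$. These $2k$ unit vectors lie on distinct coordinate axes of $\mathbb R^d$. To sample $(X,y)\sim\mathcal D$, choose $y$ uniformly. Then draw a partition $[P]=J_R\sqcup J_{NR}$ and positive coefficients from distributions that may depend on $y$. The patches of $X$ are

$$x_p=\alpha_pu_y+\xi_p\quad(p\in J_R),\qquad x_p=\beta_pv_y+\xi_p\quad(p\in J_{NR}),$$

with independent noise $\xi_p\sim\mathcal N(0,I_d/d)$. Setting every $\beta_p$ to zero gives the distribution $\mathcal D_R$. Setting every $\alpha_p$ to zero gives $\mathcal D_{NR}$.

**Assumption 2.2.** There are constants $\kappa>0$ and $\theta\in(0,1)$ such that, w.h.p., an example has patches of both types, its coefficients lie in $[\kappa,\operatorname{polylog}(d)]$, and

$$\sum_{p\in J_R}\alpha_p^3\le\theta\sum_{p\in J_{NR}}\beta_p^3.\tag{1}$$

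### 2.3 Network Learner

The smoothed ReLU $\phi$ is given by $\phi(0)=0$ and $\phi'(z)=\min\{1,z_+/\varrho\}^2$, where $0<\varrho\le1$. Thus $z-1\le\phi(z)\le z_+^3/(3\varrho^2)$ everywhere. On $[0,1]$ we have $\phi'(z)\ge z^2$ and $\phi(z)\ge z^3/3$. The network and its softmax are

$$F_i(X)=\sum_{p\in[P]}h_i(x_p),\qquad h_i(x)=\sum_{r\in[m]}\phi(\langle w_{i,r},x\rangle),\qquad \pi_i(X)=\frac{e^{F_i(X)}}{\sum_je^{F_j(X)}}.$$

It *predicts* $i$ when $F_i$ is strictly the largest output. The neurons are initialized independently as $w^0_{i,r}\sim\mathcal N(0,I_d/d)$.

### 2.4 Standard Training

Let $\mathcal Z$ consist of $N$ independent examples. Gradient descent on the cross-entropy loss reads

$$w^{t+1}_{i,r}=w^t_{i,r}+\frac\eta N\sum_{(X,y)\in\mathcal Z}\sum_{p\in[P]}\big(1_{y=i}-\pi^t_i(X)\big)\,\phi'(\langle w^t_{i,r},x_p\rangle)\,x_p.\tag{2}$$

### 2.5 Adversarial Training

The algorithm of [LL] takes one ascent step on $-F_y$. It applies (2) with $X$ replaced by $\tilde X^t$, whose patches are

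$$\tilde x^t_p=x_p+\delta^t_p,\qquad \delta_p^t=\operatorname{Clip}_\epsilon\Big(-\sum_{r\in[m]}\lambda_r w^t_{y,r}\Big),\qquad\lambda_r=\tilde\eta\,\phi'(\langle w^t_{y,r},x_p\rangle).\tag{3}$$

Here $\operatorname{Clip}_\epsilon$ truncates each coordinate to $[-\epsilon,\epsilon]$. The *robust error* is the probability that some $\Delta$ with $\|\Delta\|_\infty\le\epsilon$ makes the prediction on $X+\Delta$ wrong.

**Assumption 2.3 (Hyperparameters).** The radius $\epsilon>0$ is constant, and $\tilde\eta=d^{c_0}$ for a constant $c_0\in(0,1)$. The quantities $P,m,1/\varrho$ are at most $\operatorname{polylog}(d)$, and

$$m\ge\log^3d,\quad d^{\Omega(1)}\le k\le d^{1/4},\quad \eta\le1/d,\quad d\le N\le\operatorname{poly}(d),\quad d\le\eta T\le\operatorname{poly}(d).$$

**Relation to the Original Assumptions.** This is the regime of [LL, Assumptions 2.3 and B.3], including its cubic activation, noise level and initialization. We have given explicit ranges for the polynomials left unspecified there.

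That paper writes $\ll$ between quantities it also takes to be $\Theta(1)$. We cover both natural readings: a large constant ratio, and a ratio growing up to polylogarithmically. Its condition $\alpha\gg\epsilon>\beta$ is allowed, but our two theorems do not need it. For a concrete instance, take $\epsilon=2$, one patch with $\alpha_p=L$ and $L^4$ patches with $\beta_p=1$, where $L$ is a large constant or $\lceil\log d\rceil$.

Assumptions 2.2 and 2.3 are in force throughout.

## 3 Warm Up: Learning Robust Features Does Not Imply Robustness

The network sums over patches. An attacker can therefore plant a faint copy of another class's robust feature in every weak patch. By (1), these copies outweigh the true feature.

**Proposition 3.1.** Let $b<\epsilon$ be a constant such that w.h.p. all coefficients satisfy $\beta_p\le b\le\alpha_{p'}$. If a network satisfies

$$h_i(bu_j)<(1-\theta)\,h_j(bu_j)\qquad\text{for all }i\ne j,$$

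then its robust error is $1-o(1)$.

The hypothesis holds for $m=1$ and $w_{i,1}=Cu_i$ with any $C>0$. This contradicts [LL, Proposition 3.2], whose proof absorbs a factor $P$ into a constant. The hypothesis also holds for the weights described in the last lemma of [LL, Appendix E]. For those weights, $h_j(bu_j)=\Omega(\log d)$ and $h_i(bu_j)=o(1)$.

## 4 Main Results

In both theorems, $d$ is sufficiently large and "w.h.p." refers jointly to the training set and the initialization.

**Theorem 4.1 (Standard Training; [LL, Theorem 4.3]).** W.h.p., the network obtained after $T$ steps of standard training has the following properties.

1. It classifies every training example correctly.
2. Its error on $\mathcal D_{NR}$ is $o(1)$.
3. Its error on $\mathcal D$ is $o(1)$.
4. Draw $(X,y)\sim\mathcal D$ and a uniform $y'\ne y$, and add $-\beta_pv_y+\epsilon v_{y'}$ to each patch $p\in J_{NR}$. With probability $1-o(1)$, the network predicts the wrong label $y'$.

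For adversarial training, [LL, Theorem 4.4] asserts robust classification of every training example, robust test error $o(1)$, and error $o(1)$ on $\mathcal D_R$. Only the last assertion holds.

**Theorem 4.2 (Adversarial Training).** Put $\gamma=\min\{c_0,1-c_0\}/10$ and suppose $k\le d^\gamma$. W.h.p., adversarial training has the following properties.

1. At every iteration $t\ge0$, no training example is classified robustly. For each $j\in[k]$, adding $w^0_{j,1}$ to the first patch makes the network predict $j$. This perturbation has $\ell_\infty$ norm at most $(\log d)/\sqrt d$.
2. At every iteration $t\ge0$, the robust test error is $1-o(1)$.
3. If $m\ge P^2\log^9d$, the error on $\mathcal D_R$ at iteration $T$ is $o(1)$.

The conditions on $k$ and $m$ lie within the regime of [LL], where $d$ is a large polynomial in $k$ and $m$ is polylogarithmic. Theorem 4.2 does not use (1).

## 5 Technique Overview: Learning Process Analysis

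We treat standard training as the case $\delta^t_p=0$. We draw one test example along with the training set and work on the concentration event of Lemma A.1. Complete proofs are in the appendices.

List the training patches as $x_\nu=a_\nu f_\nu+\xi_\nu$, where $f_\nu$ is a feature. Let $(X_\nu,y_\nu)$ be the example containing $x_\nu$, and put $I_f=\{\nu:f_\nu=f\}$.

**Definition 5.1 (Mass).** Fix a neuron $w$ of class $i$. Its *own* features are $u_i$ and $v_i$, and the others are *foreign*. Put $s_f=1$ for own features and $s_f=-1$ for foreign ones. Define

$$g^t_\nu=\frac\eta N\big|1_{y_\nu=i}-\pi_i^t(\tilde X^t_\nu)\big|\,\phi'(\langle w^t,\tilde x^t_\nu\rangle),\qquad c^t_\nu=\sum_{t'<t}g^{t'}_\nu,\qquad M^t_f=\sum_{\nu\in I_f}a_\nu c^t_\nu.$$

We call $M_f$ the *mass* of $w$ on $f$, and write $M=\sum_fM_f$.

Masses start at zero, never decrease, and grow by $\tilde O(1/d)$ per step. Also $\sum_{\nu\in I_f}c_\nu\le M_f/\kappa$. Summing (2) gives

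$$w^t=\hat w^t+\sum_{t'<t}\sum_\nu s_{f_\nu}g^{t'}_\nu\delta^{t'}_\nu,\qquad\text{where}\quad\hat w^t=w^0+\sum_\nu s_{f_\nu}c^t_\nu x_\nu.\tag{4}$$

Call a patch $x=af+\xi$ *admissible* in either of two cases:

- It is a training patch $x_\nu$. Then put $c_x=c_\nu$.
- Its noise $\xi$ comes from the test example, $f$ is any feature, and $0\le a\le\operatorname{polylog}(d)$. Then put $c_x=0$.

**Lemma 5.2 (Preactivation Formula).** For every neuron and admissible patch $x=af+\xi$, we have $|\langle w^0,x\rangle|=\tilde O(d^{-1/2})$ and

$$\langle\hat w^t,x\rangle=\langle w^0,x\rangle+s_f\big(aM^t_f+c^t_x\|\xi\|^2\big)+\tilde O(M^t/\sqrt d).\tag{5}$$

The memorization term $c_x\|\xi\|^2$ enters with the same sign as the feature term and is $O(M_f)$. So a bound on the masses also controls the noise.

### 5.1 Learning Process Analysis for Standard Training

**Masses Limit Themselves.** A large foreign mass makes its patches inactive. A large own mass makes the loss derivative negligible.

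**Lemma 5.3.** In standard training, for $t\le T$, every own mass is at most $2\log^2d$ and every foreign mass is at most $2d^{-1/3}$. Consequently, on admissible patches,

$$\langle w^t,x\rangle=s_f\big(aM^t_f+c^t_x\|\xi\|^2\big)+\tilde O(d^{-1/2}).\tag{6}$$

**The Denser Feature Wins.** For a class $y$, define the nondecreasing sequences

$$A^t_y=\max_w\big(\langle w^0,u_y\rangle+M^t_{u_y}\big),\qquad B^t_y=\max_w\big(\langle w^0,v_y\rangle+M^t_{v_y}\big),$$

where $w$ ranges over the neurons of class $y$. Call $y$ *good* if $B_y^0\ge\sqrt\theta A_y^0$. All but $o(k)$ classes are good. Early in training, $1/A_y$ and $1/B_y$ fall at nearly constant speeds, and by (1) the second falls faster.

**Lemma 5.4.** Every class satisfies $\max\{A^T_y,B^T_y\}\ge d^{-1/8}$. Every good class satisfies $B^T_y\ge d^{-1/8}$ and $A^T_y=\tilde O(d^{-1/2})$.

A signal of size $d^{-1/8}$ already dominates the error in (6), and Theorem 4.1 follows.

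### 5.2 Learning Process Analysis for Adversarial Training

**The Attack Switches Neurons Off.** The neurons are nearly orthogonal. So (3) changes a preactivation $z$ of the correct class to approximately

$$z-\tilde\eta\,\phi'(z)\,\|w\|^2.$$

Since $\|w\|^2\approx1$, this is negative once $z$ is well above $1/\tilde\eta$, for either kind of feature. In [LL, Lemma 5.2], only the feature coordinate of the perturbation is kept. In effect, this replaces $\|w\|^2$ by the much smaller squared feature correlation.

Put $K=d^{-c_0/2-\gamma}$. When $k\le d^\gamma$, the definition of $\gamma$ gives

$$K\ge d^{-1/2+4\gamma},\qquad\tilde\eta K\ge d^{4\gamma},\qquad\tilde\eta K^2=d^{-2\gamma},\qquad kK\le d^{-5\gamma}.\tag{7}$$

**Lemma 5.5.** Suppose $k\le d^\gamma$. In adversarial training, the following hold for all $t\ge0$.

- **(a)** Every mass is at most $2K$. Every neuron has $\|w^t-w^0\|=\tilde O(kK)$, and distinct neurons have inner product $\tilde O(kK)$ in absolute value.
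- **(b)** In (3), $\sum_r\lambda_r=\tilde O(d^{-2\gamma})$ and no coordinate is clipped.
- **(c)** On admissible patches, $|\langle w^t,x\rangle|=\tilde O(K)$. On perturbed training examples, $\pi_i^t=(1+o(1))/k$ for all $i$.

In particular, the training loss stays at $\log k+o(1)$.

## 6 Conclusion, Limitations and Future Works

One preactivation formula proves the standard training theorem of [LL] in full and decides every assertion of its adversarial training theorem. We do not supply a replacement robustness theorem. A smaller initialization, such as the one in the simulations of [LL], may avoid the stall. By Proposition 3.1, however, a repair that aims at the same final weights must also change the attack model, the architecture or the data assumptions. We treat the cubic activation fixed in [LL, Assumption B.3], and do not study other exponents or multi-step attacks.

## Appendix A: Preliminary for Proof Technique

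**Lemma A.1.** Draw the initialization, the training set and one test example. W.h.p., all these examples satisfy Assumption 2.2 and the following hold.

- **(G1)** All initial weights and noise vectors have squared norm in $[1/2,2]$. Their coordinates, and the inner products of distinct ones, are at most $(\log d)/\sqrt d$ in absolute value.
- **(G2)** Each class has at least $N/(2k)$ training examples. For each neuron and feature, $\sum_{\nu\in I_f}a_\nu\langle w^0,\xi_\nu\rangle^2\le\frac4d\sum_{\nu\in I_f}a_\nu$.
- **(G3)** Every class has $A^0_y,B^0_y\ge\sqrt{(\log m)/(2d)}$, and all but $o(k)$ classes are good.

*Proof.* All union bounds are over polynomially many events. Property (G1) follows from Gaussian and chi-square tails, and the class sizes follow from Chernoff's bound.

Given $w^0$ and the coefficients, the $\langle w^0,\xi_\nu\rangle$ are independent centered Gaussians of variance at most $2/d$. A standard Gaussian $G$ satisfies $\mathbb Ee^{sG^2}\le e^{3s/2}$ for $0\le s\le1/4$. By the exponential Markov inequality, the bound in (G2) fails with probability at most $\exp(-\sum a_\nu/(8\max a_\nu))\le e^{-\sqrt d}$.

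Next, $\Pr[G\ge\sqrt{(\log m)/2}]=m^{-1/4-o(1)}$. So each lower bound in (G3) fails with probability at most $\exp(-m^{3/4-o(1)})\le e^{-\log^2d}$. Finally, the maximum of $m$ independent standard Gaussians, divided by $\sqrt{2\log m}$, tends to $1$ in probability. Each class is therefore good with probability $1-o(1)$, independently of the others. By Hoeffding's inequality, the fraction of bad classes is at most $o(1)+k^{-1/4}$, except with probability $e^{-2\sqrt k}$. ∎

By Markov's inequality, w.h.p. over the initialization and training set, this event has conditional probability $1-o(1)$ over the test example. Conclusions proved on it therefore give the test probabilities claimed in Section 4.

## Appendix B: Detailed Proof for Section 3

*Proof of Proposition 3.1.* Choose $j$ to maximize $H_j=h_j(bu_j)$. With probability $1-1/k$, the label $y$ differs from $j$. Remove the noise from every robust patch, and replace every non-robust patch by $bu_j$. W.h.p. this perturbation has $\ell_\infty$ norm at most $b+o(1)<\epsilon$.

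For $\lambda\ge1$ we have $\phi'(\lambda z)\le\lambda^2\phi'(z)$, and hence $\phi(\lambda z)\le\lambda^3\phi(z)$. On the perturbed input, (1) and the hypothesis give

$$F_y\le\sum_{p\in J_R}(\alpha_p/b)^3H_y+|J_{NR}|\,h_y(bu_j)<\theta|J_{NR}|H_j+(1-\theta)|J_{NR}|H_j\le F_j.\qquad∎$$

## Appendix C: Detailed Proofs for Section 5

### C.1 The Preactivation Formula

*Proof of Lemma 5.2.* The first claim follows from (G1). By (G1) and orthonormality of the features,

$$\langle x_\nu,x\rangle=a_\nu a\,1_{f_\nu=f}+\|\xi\|^2\,1_{x=x_\nu}+\tilde O(d^{-1/2}).$$

Multiply by $s_{f_\nu}c_\nu$, sum over $\nu$, and use $\sum_\nu c_\nu\le M/\kappa$. ∎

### C.2 Standard Training

*Proof of Lemma 5.3.* Suppose the mass bounds hold up to time $t<T$. Then $M\le4\log^2d+4kd^{-1/3}\le5\log^2d$, so (5) gives (6) up to time $t$.

If a foreign mass $M^t_f$ is at least $d^{-1/3}$, then by (6) the neuron has negative preactivation on every patch in $I_f$. That mass does not change. A smaller foreign mass cannot pass $2d^{-1/3}$ in one step.

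Suppose an own mass of a class-$y$ neuron first reached $\log^2d$ at a time $t_0\le t$. Every training example of class $y$ contains the corresponding feature. Throughout $[t_0,t]$, formula (6) therefore gives $F_y\ge\kappa\log^2d-2$ and $F_j\le1$ for $j\ne y$ on these examples. Hence $1-\pi_y\le e^{-\Omega(\log^2d)}$, and the mass at time $t+1$ is at most

$$\log^2d+\tilde O(1/d)+\tilde O(\eta T)\,e^{-\Omega(\log^2d)}\le2\log^2d.$$

An own mass below $\log^2d$ cannot pass $2\log^2d$ in one step. This completes the induction. ∎

*Proof of Lemma 5.4.* Fix $y$ and drop it from the notation. All neurons and examples in this proof have class $y$. For $f\in\{u,v\}$, put

$$S_f=\frac1N\sum_{\nu\in I_f}a_\nu^3,\qquad\|z\|_f^2=\frac1N\sum_{\nu\in I_f}a_\nu z_\nu^2\quad(z\in\mathbb R^{I_f}).$$

Then $S_u\le\theta S_v$ by (1), and $S_f=\Omega(1/k)$ by (G2). Let $t_1$ be the first time at which $\max\{A^t,B^t\}\ge d^{-1/8}$, or $T$ if this has not happened earlier.

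**Before $t_1$.** Own masses are at most $2d^{-1/8}$, so $M=O(d^{-1/12})$ by Lemma 5.3. By (6), all preactivations are below $\varrho$ and $F_y=o(1)$. All outputs are nonnegative, so $\pi_y\le e^{F_y}/k=o(1)$.

Fix a neuron and $f\in\{u,v\}$. Put $z_\nu=\langle w^t,x_\nu\rangle$ and $\mu^t=\langle w^0,f\rangle+M^t_f$. Definition 5.1 gives

$$\mu^{t+1}-\mu^t=(1-o(1))\,\eta\varrho^{-2}\,\|z_+\|_f^2,$$

and (5) gives

$$z_\nu-a_\nu\mu^t=\langle w^0,\xi_\nu\rangle+c_\nu\|\xi_\nu\|^2+o(d^{-1/2}).$$

Each of the three terms on the right has squared $\|\cdot\|_f$ norm $O(S_f/d)$. For the first and third, use (G2) and $\frac1N\sum_{I_f} a_\nu\le S_f/\kappa^2$. For the second, use $\|c\|_f^2\le M_f^2/(\kappa N)=O(d^{-5/4})$ and $S_f=\Omega(d^{-1/4})$. Since $z\mapsto z_+$ is 1-Lipschitz, the triangle inequality yields

$$\|z_+\|_f=\sqrt{S_f}\,\big((\mu^t)_++O(d^{-1/2})\big).$$

By (G3), $d^{-1/2}=o(\min\{A^t,B^t\})$. Taking the maximum over neurons therefore gives

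$$A^{t+1}=A^t+(1+o(1))\frac{\eta S_u}{\varrho^2}(A^t)^2,\qquad B^{t+1}=B^t+(1+o(1))\frac{\eta S_v}{\varrho^2}(B^t)^2.$$

Consecutive terms have ratio $1+o(1)$, so the reciprocals telescope:

$$\frac1{A^0}-\frac1{A^{t_1}}=(1+o(1))\frac{\eta t_1S_u}{\varrho^2},\qquad\frac1{B^0}-\frac1{B^{t_1}}=(1+o(1))\frac{\eta t_1S_v}{\varrho^2}.$$

The second identity shows that $\eta t_1=O(k\sqrt d)<\eta T$. This proves the first claim. For a good class, the two identities give

$$\frac1{A^{t_1}}\ge\frac1{A^0}-\frac{\theta+o(1)}{B^0}\ge\frac{1-\sqrt\theta-o(1)}{A^0}.$$

Thus $A^{t_1}=O((\log d)/\sqrt d)$, and it is $B$ that reached $d^{-1/8}$.

**After $t_1$, for a good class.** Let $w_*$ attain $B^{t_1}$. We prove by induction that $A^t\le A^{t_1}+d^{-1/2}$. While this holds, all masses on $u$ are $\tilde O(d^{-1/2})$. By (6), every neuron then has $\phi'=\tilde O(1/d)$ on robust patches, whereas $w_*$ has $\phi'=\Omega(d^{-1/4})$ on non-robust patches.

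Every example has a non-robust patch, and all its patches share the factor $1-\pi_y$. So each increment of a mass on $u$ is at most $\tilde O(d^{-3/4})$ times the simultaneous increment of the mass of $w_*$ on $v$. The latter increments sum to at most $2\log^2d$ by Lemma 5.3. Hence $A^{t+1}\le A^{t_1}+\tilde O(d^{-3/4})$, which closes the induction. ∎

### C.3 Adversarial Training

*Proof of Lemma 5.5.* Assume inductively that all masses at time $t$ are at most $2K$, and that all earlier perturbations satisfy $\|\delta_\nu^{t'}\|\le d^{-3\gamma/2}$. Then $M\le4kK$, and (4) gives

$$\|w^t-w^0\|=\tilde O(kK),\qquad\|w^t-\hat w^t\|=O(d^{-\gamma/2}K).$$

With (G1), the first bound proves (a) and shows that $\|w^t\|^2\in[1/3,3]$. The second, together with (5) and (7), gives on admissible patches

$$\langle w^t,x\rangle=s_f\big(aM^t_f+c^t_x\|\xi\|^2\big)+o(K).\tag{8}$$

In particular, $|\langle w^t,x\rangle|=\tilde O(K)$. It follows that $\sum_r\lambda_r=\tilde O(\tilde\eta K^2)=\tilde O(d^{-2\gamma})$. The vector inside the clip in (3) thus has length at most $d^{-3\gamma/2}<\epsilon$. This proves (b) and the required bound on $\delta_\nu^t$.

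Fix a neuron $w$ and a training patch $x_\nu$, and put $z=\langle w^t,x_\nu\rangle$. In (3), the neurons other than $w$ contribute $\tilde O(d^{-2\gamma}kK)=o(K)$ to $\langle w^t,\delta^t_\nu\rangle$. Hence

$$\langle w^t,\tilde x^t_\nu\rangle=\begin{cases}z-\tilde\eta\,\phi'(z)\|w^t\|^2+o(K)&\text{if }f_\nu\text{ is own},\\ z+o(K)&\text{if }f_\nu\text{ is foreign}.\end{cases}\tag{9}$$

Both expressions are bounded above by $\tilde O(K)$. All outputs on perturbed examples are therefore $o(1)$, which completes (c).

Now suppose $M^t_f\ge K$ and $\nu\in I_f$. If $f$ is foreign, (8) gives $z\le-\kappa K/2$. If $f$ is own, it gives $\kappa K/2\le z\le1$, and by (7),

$$\tilde\eta\,\phi'(z)\|w^t\|^2\ge\tilde\eta z^2/3\ge2z.$$

In both cases (9) is negative, so $M_f$ does not change. A mass below $K$ cannot pass $2K$ in one step. This completes the induction. ∎

## Appendix D: Proofs for Section 4

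### D.1 Proof for Standard Training

*Proof of Theorem 4.1.* For an input made of admissible patches, (6) gives two bounds at time $T$.

- We have $F_i=\Omega(d^{-3/8})$ if some patch has coefficient $\Omega(1)$ and carries a feature of class $i$ on which a class-$i$ neuron has mass at least $d^{-1/8}/2$.
- We have $F_i=\tilde O(d^{-3/2})$ if each patch is pure noise, carries a feature of another class, or carries $u_i$ with $i$ good. The last case uses Lemma 5.4.

A clean example of class $y$ contains both $u_y$ and $v_y$. By Lemma 5.4, the first bound applies to $F_y$, and the second applies to every other output. This proves assertions 1 and 3.

If $y$ is good, the same bounds apply after the $\alpha_p$ are set to zero. With (G3), this proves assertion 2.

In assertion 4, both $y$ and $y'$ are good with probability $1-o(1)$. The patches are $\alpha_pu_y+\xi_p$ and $\epsilon v_{y'}+\xi_p$. The first bound applies to $F_{y'}$, and the second applies to every other output, including $F_y$. ∎

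### D.2 Proof for Adversarial Training

*Proof of Theorem 4.2, assertions 1 and 2.* Add $w^0_{j,1}$ to the first patch of a training example or of the test example. Property (G1) bounds the $\ell_\infty$ norm of this perturbation. By Lemma 5.5, the preactivation of $w^t_{j,1}$ on that patch is $\|w^0_{j,1}\|^2+o(1)\ge1/3$, and all other preactivations are $\tilde O(kK)$. Thus $F_j\ge1/81$, while $F_i=o(1)$ for $i\ne j$. Choosing $j\ne y$ proves both assertions. ∎

For assertion 3 we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). For $N$ i.i.d. real random variables, the empirical and true distribution functions differ somewhere by more than $s$ with probability at most $2e^{-2Ns^2}$.

*Proof of Theorem 4.2, assertion 3.* Fix $y$ and put $f=u_y$. Let $M_*$ be the largest value of $M^T_f$ over all $km$ neurons, and put $Q=d^{-1/2}+M_*\le3K$.

**Step 1: A sharper formula.** We claim that, for admissible $x=af+\xi$ and $t\le T$,

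$$\langle w^t,x\rangle=\langle w^0,x\rangle+s_f\big(aM^t_f+c^t_x\|\xi\|^2\big)+\tilde O(d^{-\gamma}Q).\tag{10}$$

Let $H$ be the maximum of $|\langle w^t,x\rangle|$ over all neurons and all $t\le T$. By Lemma 5.5(b), each perturbation is a combination of neurons whose coefficients have total absolute value at most $1$. So $|\langle\delta_\nu^t,x\rangle|\le H$, and (4) gives $|\langle w^t-\hat w^t,x\rangle|=O(kKH)$. By (5), $H\le\tilde O(Q)+o(H)$. Thus $H=\tilde O(Q)$, and (10) follows from (5) and (7).

If $x$ is a training patch and $w$ is not of class $y$, then

$$|\langle w^t,\tilde x^t-x\rangle|=\tilde O(\tilde\eta Q^2\cdot kK)=\tilde O(d^{-\gamma}Q).$$

For such neurons, (10) therefore also describes $\langle w^t,\tilde x^t\rangle$.

**Step 2: The case $M_*\ge d^{-1/2+\gamma/3}$.** The first and last terms on the right of (10) are $\tilde O(d^{-\gamma/3}M_*)$. A neuron outside class $y$ is thus inactive on $I_f$ once its mass on $f$ reaches $M_*/2$. So $M_*$ is attained in class $y$. On a class-$y$ test input from $\mathcal D_R$, (10) now gives $F_y=\Omega(M_*^3)$ and $F_j=\tilde O(d^{-\gamma}M_*^3)$ for $j\ne y$. The prediction is correct.

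**Step 3: The case $M_*<d^{-1/2+\gamma/3}$.** Put $\zeta=d^{-1/2-\gamma/3}$, so that the error in (10) is $o(\zeta)$. Fix a neuron $w$ outside class $y$. Say that a robust patch $x=af+\xi$ *excites* $w$ if $\langle w^0,x\rangle-aM^T_f>\zeta$.

Suppose a training patch $x_\nu$ excites $w$. Either $c^T_\nu\ge\zeta/8$, or (10) and monotonicity give $\langle w^t,\tilde x_\nu^t\rangle\ge\zeta/2$ for all $t<T$. In the second case, Lemma 5.5(c) gives $c^T_\nu\ge\eta T\zeta^2/(8kN)$. In both cases $c^T_\nu\ge d^{-2\gamma}/N$. Since $\sum_{I_f}c_\nu^T\le M_*/\kappa$ and $\gamma\le1/20$, at most $Nd^{-1/3}$ training patches excite $w$.

For an example, let $\Psi$ be the maximum of $(\langle w^0,x_p\rangle-\zeta)/\alpha_p$ over its patches carrying $u_y$, or $0$ if there are none. The example contains an exciting patch exactly when $\Psi>M^T_f$. Given the initialization, the values of $\Psi$ are i.i.d. across examples.

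Apply the Dvoretzky–Kiefer–Wolfowitz inequality with $s=d^{-1/3}$ to all pairs $(w,y)$. W.h.p., for each pair in the present case, a fresh example contains an exciting patch with probability at most $2d^{-1/3}$. Summing over pairs gives at most $2k^2md^{-1/3}=o(1)$. We may therefore assume that the test example contains no exciting patch.

It remains to compare the outputs, including the contributions of pure-noise patches. Put $U=m/(3\varrho^2d^{3/2})$. For a test patch $x$, the variables $G_{i,r}=\sqrt d\,\langle w^0_{i,r},x\rangle/\|x\|$ are independent standard Gaussians, and w.h.p. all are at most $\log d$. Hoeffding's inequality for $\min\{(G_{i,r})_+,\log d\}^3$ shows that w.h.p., for every class $i$,

$$h^0_i(x)=U\|x\|^3\Big(\chi+O\big(\log^4d/\sqrt m\big)\Big)=U\|x\|^3\big(\chi+o(1/P)\big).$$

Here $\chi=\Theta(1)$ is the mean of the truncated cube and does not depend on $i$. Moving each initial preactivation by at most $\zeta$ changes $h_i(x)$ by $\tilde O(\zeta/d)=o(U/P)$. For $j\ne y$, formula (10) now gives the following at time $T$.

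- On a pure-noise patch, every preactivation is within $\zeta$ of its initial value. Hence $|h_y(x)-h_j(x)|=o(U/P)$.
- On a robust patch, $\|x\|\ge\kappa/2$ and no class-$y$ preactivation has dropped by more than $\zeta$. Hence $h_y(x)=\Omega(U)$. The patch excites no neuron, so $h_j(x)\le m\phi(2\zeta)=o(U/P)$.

There is at least one robust patch, so summing over patches gives $F_y>F_j$ for every $j\ne y$. ∎
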